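# A Short Proof of the Guarantees for Policy Learning under the Counterfactual No-Harm Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment policy that raises the average outcome can still harm many individuals. Li et al. (2023) maximize an estimated reward subject to an estimated bound on this harm, and analyze parametric and nonparametric policy classes by two separate arguments. We give one elementary proof for both. A single chain of inequalities traps the reward of the learned policy between the optimal rewards at two nearby harm budgets, and an exact bias identity handles the nuisance estimates. No asymptotic expansion, stochastic programming theorem or Glivenko–Cantelli preservation theorem is needed. We obtain the nonparametric consistency theorem in full, under weaker conditions on the nuisance estimates. The parametric root-$n$ theorem is false as printed. We prove it when the policies have an integrable Lipschitz constant, and show that no lower moment suffices.

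## 1. Introduction

Deciding whom to treat involves both the average benefit and the fraction of people who would have done better untreated. This fraction depends on both potential outcomes, so in general it can only be bounded (Kallus, 2022). Li et al. (2023) build a learning method on such a bound and label three theorems as their main results. Their Theorem 5.2 gives the bound. Their Theorem 6.3 asserts that the learned policy attains the optimal reward at rate $n^{-1/2}$ over convex parametric classes, and their Theorem 6.4 gives consistency over Glivenko–Cantelli classes.

The bound already has a one-line proof (Wu et al., 2024). The work lies in the two learning theorems, where the constraint is itself estimated. The optimal policy may then be infeasible in the sample, and the learned policy may be infeasible in the population.

In this paper, we regard the optimal reward as a function $V$ of the harm budget. An error of size $\varepsilon$ in the estimated constraint can only shift the budget by $\varepsilon$. Both theorems therefore reduce to bounding $\varepsilon$ and checking that $V$ is locally Lipschitz. Table 1 compares this route with the original one.

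*Table 1. Ingredients of the proofs of the two learning theorems.*

| Step | Li et al. (2023) | This paper |
|---|---|---|
| Nuisance error | Unbiasedness lemma; for the rate, a Gateaux expansion, an influence function and a central limit theorem | One exact bias identity |
| Uniformity over policies | A cited preservation theorem (Kosorok, 2008); not established for the rate | Symmetrization and, for the rate, chaining, both proved here |
| Optimization | A theorem of Shapiro (1991) for the rate; two three-term decompositions for consistency | One chain of inequalities and a Lipschitz bound on $V$ |

We contribute the following.

- We derive both learning guarantees from the same two lemmas, with every step proved.
- We prove the nonparametric theorem for every positive budget, and show that uniform consistency of the nuisance estimates is more than it needs.
- We refute the printed parametric theorem and prove a corrected version whose moment exponent is optimal.

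## 2. Related Work

**Counterfactual Harm and Policy Learning.** Kallus (2022) studies sharp bounds on the fraction negatively affected. Wu et al. (2024) express this fraction through the correlation of the potential outcomes, and Section 4 uses their identity. Wu et al. (2025), Jin & Egami (2026) and Scauda et al. (2026) control harm by other procedures. For the procedure of Li et al. (2023), we know of no proof of the learning theorems besides the original. We keep its idea of rescaling a policy to restore feasibility.

**Optimization with Estimated Constraints.** Enclosing a sample feasible set between a tightened and a relaxed population set is a known device (Wang & Ahmed, 2008). The closest argument to ours is that of Rigollet & Tong (2011), who bound the sensitivity of the optimal value to the constraint level in convex Neyman–Pearson classification. Our programs need not be convex, and they contain estimated nuisance functions. For a fixed feasible set, Nguyen et al. (2026) transfer uniform errors to optimal values deterministically.

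**Cross-Fitting and Uniform Deviations.** Conditioning on the training folds follows Chernozhukov et al. (2018); see Athey & Wager (2021) and Foster & Syrgkanis (2023) for its use in learning. Symmetrization and contraction (Ledoux & Talagrand, 1991), chaining (Dudley, 1967) and the finite maximal inequality (Massart, 2000) are classical. We claim none of these tools as new.

## 3. Preliminaries

### 3.1. Notation and Setup

We observe $n$ independent copies of $Z=(X,T,Y)$. The treatment $T$ and the potential outcomes $Y(0),Y(1)$ are binary, and $Y=Y(T)$. We assume that $(Y(0),Y(1))\perp T\mid X$ and that $e(x)=\mathbb P(T=1\mid X=x)$ lies in $(\eta,1-\eta)$ for some $\eta>0$. Write $e_1=e$, $e_0=1-e$ and
$$\mu_t(x)=\mathbb E[Y\mid T=t,X=x]=\mathbb E[Y(t)\mid X=x].$$
We often omit the argument $X$, and $\|\cdot\|_p$ is the $L^p$ norm under the law of $X$.

Let $\Pi$ be a class of policies $\pi:\mathcal X\to[0,1]$. Given a bounded cost $c(x)$ and $\rho\in[0,1]$, the reward and the harm bound are
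$$R(\pi)=\mathbb E[\pi(\mu_1-c)+\rho(1-\pi)\mu_0],\qquad u(\pi)=\mathbb E[\pi\mu_0(1-\mu_1)].$$
The target $\pi^*$ maximizes $R$ over $\{\pi\in\Pi:u(\pi)\le\lambda\}$. We put $\lambda_0=\inf_\Pi u$.

### 3.2. Estimation with Sample Splitting

Split the sample into a fixed number $K\ge2$ of folds of size $m=n/K$. For each observation, let $\hat e,\hat\mu_0,\hat\mu_1$ be fitted on the other folds, and put $\hat e_1=\hat e$, $\hat e_0=1-\hat e$ and
$$\Gamma_t=\hat\mu_t+\frac{\mathbb 1\{T=t\}(Y-\hat\mu_t)}{\hat e_t}.$$
With $\mathbb P_n$ denoting the sample average, the estimators of Li et al. (2023) are
$$\hat R(\pi)=\mathbb P_n[\rho\Gamma_0+(\Gamma_1-c-\rho\Gamma_0)\pi],\qquad \hat u(\pi)=\mathbb P_n[(\Gamma_0-\hat\mu_0\Gamma_1)\pi].\tag{1}$$
The learned policy $\hat\pi$ maximizes $\hat R$ over $\{\pi\in\Pi:\hat u(\pi)\le\lambda\}$. As in that paper, we take maxima over nonempty feasible sets to be attained and suprema to be measurable.

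We call the fits *bounded* if there is a constant $B\ge1$ such that, with probability tending to one, $|\hat\mu_t|\le B$ and $\hat e_t\ge1/B$ everywhere, for $t=0,1$ and every fold.

## 4. Sharp Bound on the Counterfactual Harm

Let $\mathrm{FNA}(x)=\mathbb P(Y(0)=1,Y(1)=0\mid X=x)$ and $\mathrm{FNA}(\pi)=\mathbb E[\mathrm{FNA}(X)\pi(X)]$.

**Theorem 4.1** (Main result 1; Li et al., Theorem 5.2). *If $\mathrm{Cov}(Y(0),Y(1)\mid X)\ge0$, then (a) $\mathrm{FNA}(x)\le\mu_0(x)\{1-\mu_1(x)\}$, and (b) $\mathrm{FNA}(\pi)\le u(\pi)$ for every policy $\pi$. Both bounds are sharp.*

Theorem 4.1 explains the constraint on $u$. Appendix A includes the known proof for completeness, and we do not improve on it.

## 5. Guarantees for No-Harm Policy Learning

Define the optimal reward at budget $t>\lambda_0$ and the uniform estimation error by
$$V(t)=\sup\{R(\pi):\pi\in\Pi,\ u(\pi)\le t\},\qquad \varepsilon_n=\sup_{\pi\in\Pi}\max\{|\hat R(\pi)-R(\pi)|,\ |\hat u(\pi)-u(\pi)|\}.$$

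**Lemma 5.1** (Budget shift). *If $\varepsilon_n<\lambda-\lambda_0$, then the empirical program is feasible, $u(\hat\pi)\le\lambda+\varepsilon_n$, and both $|R(\hat\pi)-R(\pi^*)|$ and $|\hat R(\hat\pi)-R(\pi^*)|$ are at most*
$$2\varepsilon_n+V(\lambda+\varepsilon_n)-V(\lambda-\varepsilon_n).$$

Lemma 5.1 is deterministic and holds for any policy class. To bound $\varepsilon_n$, let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, independent of the data, and set
$$r_m=\mathbb E\sup_{\pi\in\Pi}\Big|\frac1m\sum_{i=1}^m\sigma_i\pi(X_i)\Big|,\qquad \beta_n=\max_{\text{folds}}\Big\{\|\hat e-e\|_2\sum_{t=0}^1\|\hat\mu_t-\mu_t\|_2+\|\hat\mu_0-\mu_0\|_1\Big\}.$$

**Lemma 5.2** (Uniform error). *If the fits are bounded, then $\varepsilon_n=O_{\mathbb P}(r_m+m^{-1/2}+\beta_n)$.*

The two lemmas yield both learning theorems.

**Theorem 5.3** (Main result 2; Li et al., Theorem 6.3, corrected). *Let $\Pi=\{\pi_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^d$ compact and convex. Suppose that $\pi_\theta(x)$ is convex in $\theta$ and*
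$$|\pi_\theta(x)-\pi_{\theta'}(x)|\le L(x)|\theta-\theta'|,\qquad \mathbb EL(X)<\infty.\tag{2}$$
*If $\lambda>\lambda_0$, the fits are bounded and $\beta_n=O_{\mathbb P}(n^{-1/2})$, then*

*(a) $R(\hat\pi)-R(\pi^*)=O_{\mathbb P}(n^{-1/2})$;*

*(b) $\hat R(\hat\pi)-R(\pi^*)=O_{\mathbb P}(n^{-1/2})$.*

The hypotheses compare with the original ones as follows.

- *Nuisance rates.* The original requires the product term in $\beta_n$ to be $o_{\mathbb P}(n^{-1/2})$. It also uses a smooth parametric model for $\mu_0$ with an asymptotically linear estimator, of which we retain only the root-$n$ rate.
- *Tacit conditions.* The original proof obtains $\lambda>\lambda_0$ from the policy that treats nobody, and it handles remainder terms as if the fits were bounded. We state both conditions.
- *The correction.* The original assumes continuous differentiability in $\theta$. This gives the inequality in (2) with $L(x)=\max_\Theta|\nabla_\theta\pi_\theta(x)|$, and we add that $L$ is integrable. Integrability is automatic if $\mathcal X$ is compact and the gradient is jointly continuous. Section 6 shows that it cannot be dropped.

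Recall that $\Pi$ is a $\mathbb P$-Glivenko–Cantelli class if $\sup_\Pi|(\mathbb P_n-\mathbb P)\pi|\to0$ in probability, where $\mathbb P\pi=\mathbb E\pi(X)$.

**Theorem 5.4** (Main result 3; Li et al., Theorem 6.4). *Let $\lambda>0$, and let $\Pi$ be a $\mathbb P$-Glivenko–Cantelli class with $a\pi\in\Pi$ whenever $\pi\in\Pi$ and $0<a<1$. Suppose that $\hat e,\hat\mu_0,\hat\mu_1$ are uniformly consistent or, more generally, that the fits are bounded and $\beta_n=o_{\mathbb P}(1)$. Then*

*(a) $R(\hat\pi)-R(\pi^*)=o_{\mathbb P}(1)$;*

*(b) $\hat R(\hat\pi)-R(\pi^*)=o_{\mathbb P}(1)$.*

The more general condition allows one of $\hat e$ and $\hat\mu_1$ to be inconsistent. Positivity of $\lambda$ is implicit in the original proof, which divides by it.

## 6. Counterexamples

**Proposition 6.1** (The first moment is needed). *For every $\alpha\in(0,1)$ there is a model with exact nuisance estimates, $\lambda>\lambda_0=0$, and policies that are convex polynomials in $\theta\in[0,1]$ and include the zero policy, such that*

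*(a) $\mathbb EL(X)^q<\infty$ for all $0<q<\alpha$;*

*(b) for some $\kappa>0$ and all large $n$, both $R(\pi^*)-R(\hat\pi)$ and $R(\pi^*)-\hat R(\hat\pi)$ exceed $\kappa n^{-\alpha/2}$ with probability at least $\kappa$.*

This model meets the printed hypotheses of Theorem 6.3 of Li et al. (2023) and violates both conclusions. Their proof invokes a theorem on convex minimization, but convex policies need not give a concave reward. Feldman (2016) shows by a different mechanism that bounded convex functions can behave badly in stochastic optimization without a Lipschitz bound.

**Proposition 6.2** (Slack in the budget is needed). *Theorems 5.3 and 5.4 both fail if $\lambda=\lambda_0=0$ is allowed.*

## 7. Conclusion

Viewing estimation error as a shift of the harm budget gives one short proof of the parametric and nonparametric guarantees for no-harm policy learning. It also identifies the integrability condition missing from the parametric statement. One limitation is that the argument gives rates but no limiting distributions, so it does not replace the fixed-policy normality result of Li et al. (2023) for inference. Another is that the learned policy is only guaranteed to meet its budget up to $\varepsilon_n$.

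## A. Proofs in Section 4

*Proof of Theorem 4.1.* As in Wu et al. (2024, Section 3.1),
$$\mathrm{FNA}(X)=\mathbb E[Y(0)\{1-Y(1)\}\mid X]=\mu_0(1-\mu_1)-\mathrm{Cov}(Y(0),Y(1)\mid X).$$
This gives (a), and multiplying by $\pi$ and averaging gives (b). For sharpness, draw $T,Y(0),Y(1)$ independently given $X$, with means $e,\mu_0,\mu_1$. This model satisfies the assumptions, has the same observed law, and attains both bounds. □

## B. Proofs in Section 5

Write $\|\cdot\|_\Pi$ for the supremum of the absolute value over $\pi\in\Pi$, and let $(Z_i')$ be an independent copy of the sample. Swapping $Z_i$ with $Z_i'$ shows that differences $f_\pi(Z_i)-f_\pi(Z_i')$ can be multiplied by the signs $\sigma_i$ without changing their joint law. With $G=1+\sup|c|$, we also have
$$|R(\pi)-R(\pi')|\le G\|\pi-\pi'\|_1.\tag{3}$$

### B.1. Proofs of Lemmas 5.1 and 5.2

*Proof of Lemma 5.1.* Policies with $u(\pi)\le\lambda-\varepsilon_n$ exist, and all of them are empirically feasible. Also $u(\hat\pi)\le\hat u(\hat\pi)+\varepsilon_n\le\lambda+\varepsilon_n$. Hence
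$$V(\lambda-\varepsilon_n)-\varepsilon_n\ \le\ \hat R(\hat\pi)\ \le\ R(\hat\pi)+\varepsilon_n\ \le\ V(\lambda+\varepsilon_n)+\varepsilon_n.$$
Since $R(\pi^*)=V(\lambda)$ lies between $V(\lambda-\varepsilon_n)$ and $V(\lambda+\varepsilon_n)$, both bounds follow. □

*Proof of Lemma 5.2.* As $K$ is fixed, it suffices to treat the average $\mathbb P_m$ over one fold. Condition on its fits, on the event that they satisfy the bounds with constant $B$. The fold is still an i.i.d. sample. Each score in (1) now has the form $v(Z)+w(Z)\pi(X)$ for fixed functions with $|v|,|w|\le C$, where $C$ depends only on $B$ and $G$.

*Bias.* Direct calculation gives
$$b_t:=\mathbb E[\Gamma_t\mid X]-\mu_t=\frac{(\hat e_t-e_t)(\hat\mu_t-\mu_t)}{\hat e_t}.$$
The means of the two scores therefore differ from $R(\pi)$ and $u(\pi)$ by
$$\mathbb E[\pi b_1+\rho(1-\pi)b_0]\qquad\text{and}\qquad\mathbb E[\pi\{b_0-\hat\mu_0b_1-(\hat\mu_0-\mu_0)\mu_1\}].$$
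By Cauchy–Schwarz, both are at most $B^2\beta_n$ in absolute value, for every $\pi$.

*Fluctuation.* We have $\mathbb E|(\mathbb P_m-\mathbb P)v|\le Cm^{-1/2}$. Jensen's inequality and swapping give
$$\mathbb E\|(\mathbb P_m-\mathbb P)(w\pi)\|_\Pi\le\mathbb E\big\|\mathbb P_m[\sigma\{w(Z)\pi(X)-w(Z')\pi(X')\}]\big\|_\Pi\le2\,\mathbb E\|\mathbb P_m[\sigma w\pi]\|_\Pi\le2Cr_m.$$
For the last step, fix the data. The map $a\mapsto\mathbb E_\sigma\|\sum_i\sigma_ia_i\pi(X_i)\|_\Pi$ is convex on $[-C,C]^m$ and takes the same value at every vertex, so it is largest at $(C,\dots,C)$.

Markov's inequality finishes the proof, since the fits satisfy the bounds with probability tending to one. □

### B.2. Proof of Theorem 5.3

By the two lemmas, it suffices to show that $V$ is Lipschitz near $\lambda$ and that $r_m=O(m^{-1/2})$. Let $D$ be the diameter of $\Theta$. Both claims are immediate if $D=0$, so assume $D>0$.

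*The function $V$.* The map $\theta\mapsto u(\pi_\theta)$ is convex because $\mu_0(1-\mu_1)\ge0$. It is continuous by (2), so it attains $\lambda_0$ at some $\theta_0$. Let $\lambda_0<s<t$ and $a=(s-\lambda_0)/(t-\lambda_0)$. If $u(\pi_\theta)\le t$, then $\theta'=\theta_0+a(\theta-\theta_0)$ satisfies $u(\pi_{\theta'})\le s$ and $|\theta-\theta'|\le(1-a)D$. By (2) and (3),
$$0\le V(t)-V(s)\le GD\,\mathbb E[L]\,\frac{t-s}{t-\lambda_0}.$$

*The complexity $r_m$.* For vectors $a_1,\dots,a_N\in\mathbb R^m$ of Euclidean norm at most $A$,
$$M:=\mathbb E\max_{l\le N}|\langle\sigma,a_l\rangle|\le A\sqrt{2\log(2N)}.\tag{4}$$
Indeed, Jensen's inequality and $\cosh y\le\exp(y^2/2)$ give $\exp(sM)\le2N\exp(s^2A^2/2)$, and we optimize over $s>0$.

Fix $X_1,\dots,X_m$, and put $F(\theta)=\sum_i\sigma_i\pi_\theta(X_i)$ and $S=\sum_iL(X_i)$. Policies take values in $[0,1]$, so
$$\sum_i\{\pi_\theta(X_i)-\pi_{\theta'}(X_i)\}^2\le\sum_i|\pi_\theta(X_i)-\pi_{\theta'}(X_i)|\le S|\theta-\theta'|.$$
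Let $\Theta_0=\{\theta_0\}$, and for $j\ge1$ let $\Theta_j$ be a maximal $2^{-j}D$-separated subset of $\Theta$. Comparing volumes gives $|\Theta_j|\le(1+2^{j+1})^d\le5^{jd}$. Link each point of $\Theta_j$ to a point of $\Theta_{j-1}$ within distance $2^{1-j}D$. Every point of the dense set $\bigcup_j\Theta_j$ then reaches $\theta_0$ using at most one link per level. Since $F$ is continuous, applying (4) to the links at each level gives
$$\mathbb E_\sigma\sup_\Theta|F|\le\sqrt m+\sum_{j\ge1}\sqrt{2^{2-j}DS\log(2\cdot5^{jd})}\le\sqrt m+C_0\sqrt{dDS},$$
with $C_0$ an absolute constant. As $\mathbb E\sqrt S\le\sqrt{m\,\mathbb EL}$, we conclude that $r_m\le(1+C_0\sqrt{dD\,\mathbb EL})/\sqrt m$. □

### B.3. Proof of Theorem 5.4

Uniform consistency and overlap imply that the fits are bounded and that $\beta_n=o_{\mathbb P}(1)$. Since $u(a\pi)=au(\pi)$, we have $\lambda_0=0$. By the two lemmas, it suffices to show that $V$ is continuous at $\lambda$ and that $r_m\to0$.

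For $0<s<t$, replacing $\pi$ by $(s/t)\pi$ and using (3) gives
$$0\le V(t)-V(s)\le G(1-s/t).$$
Next, write $\pi=\mathbb P\pi+(\pi-\mathbb P\pi)$. Jensen's inequality and swapping give
$$r_m\le m^{-1/2}+\mathbb E\big\|\mathbb P_m[\sigma\{\pi(X)-\pi(X')\}]\big\|_\Pi\le m^{-1/2}+2\,\mathbb E\|(\mathbb P_m-\mathbb P)\pi\|_\Pi.$$
The last supremum is at most $1$ and tends to zero in probability, so its mean tends to zero. □

## C. Proofs in Section 6

In both examples, $e=1/2$, $c=0$ and $\rho=1$. The variables $T,Y(0),Y(1)$ are independent given $X$, and the fits equal the true functions. Put $W=\Gamma_0-\mu_0\Gamma_1$.

*Proof of Proposition 6.1.* Let $X$ take values in the positive integers with $\mathbb P(X\ge k)=k^{-\alpha}$, and let $\pi_\theta(x)=\theta^x$. Then $L(x)=x$, which gives (a). Set
$$(\mu_0,\mu_1)=(\tfrac12,\tfrac12)\ \text{ at }x=1,\qquad(\mu_0,\mu_1)=(0,1)\ \text{ at }x\ge2.$$
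Let $p=\mathbb P(X=1)$ and $\lambda=p/4$. Write $H(\theta)=\mathbb E[\theta^X\mathbb 1\{X\ge2\}]$, and let $\hat H$ be its sample version. Both are nondecreasing. We have $u(\pi_\theta)=\lambda\theta$ and $R(\pi_\theta)=p/2+H(\theta)$, so $\theta=1$ is optimal.

On $\{X\ge2\}$ we have $\Gamma_0=W=0$ and $\Gamma_1=1$. Hence, uniformly in $\theta$,
$$\hat u(\pi_\theta)=\theta\,\mathbb P_nW,\qquad\hat R(\pi_\theta)=p/2+\hat H(\theta)+O_{\mathbb P}(n^{-1/2}).$$
For $n\ge2$, let $k=\lceil\sqrt n\,\rceil$ and $\theta_n=1-1/k$. The variable $W$ is bounded and nonconstant with mean $\lambda$. By the central limit theorem, the event
$$\mathbb P_nW\ge\lambda/\theta_n=\lambda+\lambda/(k-1)$$
has a positive limiting probability. On this event, the learned parameter is at most $\theta_n$, so
$$R(\pi^*)-R(\hat\pi)\ge H(1)-H(\theta_n)\ge(1-\theta_n^k)\,\mathbb P(X\ge k)\ge k^{-\alpha}/2.$$
Chebyshev's inequality gives $\hat H(\theta_n)=H(\theta_n)+O_{\mathbb P}(n^{-1/2})$. On the same event, therefore,
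$$R(\pi^*)-\hat R(\hat\pi)\ge k^{-\alpha}/2-O_{\mathbb P}(n^{-1/2}).$$
Since $\alpha<1$, this proves (b). □

*Proof of Proposition 6.2.* Take $\mu_0=1/2$, $\mu_1=1$, $\lambda=0$ and the constant policies $\pi_\theta=\theta\in[0,1]$. All other hypotheses of both theorems hold. Here $u\equiv0$, so $R(\pi^*)=1$. However, $\hat u(\pi_\theta)=\theta\,\mathbb P_nW$ with $W=(1-T)(2Y-1)$, and $\mathbb P_nW>0$ with probability tending to $1/2$. On that event $\hat\pi=0$, so $R(\hat\pi)=1/2$ and $\hat R(\hat\pi)=1/2+o_{\mathbb P}(1)$. □
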